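# A SHORT PROOF OF FINITE CONVERGENCE FOR POLICY ITERATION UNDER PARAMETER IMPRECISION

Claude

*Autonomous unpublished manuscript*

We consider a finite state, finite action, discounted infinite horizon dynamic program whose rewards are affine in an imprecisely known parameter and whose nonnegative transition weights do not depend on that parameter. White and El-Deib (1986) showed that a policy iteration algorithm acting on sets of policies finds the optimal reward function, for all parameter values at once, in finitely many iterations. We give a short, self-contained proof. It rests on one chain of inequalities, whose case of equality shows both that the algorithm stops and that its output is correct. No strict improvement property is used, and an example shows that the one asserted in the original proof can fail. The same chain gives a bound on the number of iterations that depends only on the numbers of states and actions and on the discount factor.

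---

The usual convergence proof for policy iteration (Howard 1960) shows that each new policy is strictly better than the last. When the reward depends on an imprecise parameter, one may instead iterate on a set of policies, valued by the upper envelope of their reward functions. The usual proof is then awkward to imitate, since

1. different members of the set may attain the envelope in different states, even at a single parameter value,
2. the set may change while its envelope does not,
3. members are deleted between evaluation and improvement.

White and El-Deib (1986) introduced such an algorithm, following Sondik (1978) and White and Kim (1980). Their main result (Proposition 3 of that paper) is that it reaches the fixed point of the dynamic programming operator in finitely many iterations. Their proof, the only one known to us, starts from the contraction mapping theorem on a space of functions of state and parameter. One lemma validates the stopping rule. A second asserts strict improvement and is argued by iterating the operator of a parameter dependent policy. The fixed point is identified separately, in their Proposition 2, by a theorem from Bertsekas (1976). Other algorithms for finding the possibly optimal policies have been given by Regan and Boutilier (2010) and Alegre et al. (2023).

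The proof given here replaces these arguments with one lemma of a few lines. It uses no fixed point theorem, no parameter dependent policies, no piecewise affine structure and no strict improvement. The existence, uniqueness and form of the fixed point are obtained along the way, so both propositions are proved. The finite horizon and maximin results of White and El-Deib are separate matters and are not treated.

We remark that the tools are known. Identity (1) below is the Newton form of policy iteration (Puterman and Brumelle 1979), and the comparison of a policy iteration step with a successive approximation step is standard (Puterman 1994). Improvement on the envelope of several policies, for a fixed reward, is the parallel rollout principle of Chang, Givan and Chong (2004); see also Barreto et al. (2017). Chang (2013) built a convergent algorithm on that principle, and this is the work closest to our lemma. Finiteness comes from counting subsets, as it does for White and El-Deib. Our contribution is to observe that the case of equality in the lemma settles the entire proposition, including deletion and ties.

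Section 1 contains the statement and the complete proof. Section 2 gives two examples. In Section 3, which the main proof does not need, we bound the number of iterations. The last section contains conclusions.

## 1. The Infinite Horizon, Discounted Case

We use the following notation, all sets being nonempty:

- $S$ is the finite *state space*,
- $A(i)$ is the finite *action space* in state $i$,
- $\mathscr P\subseteq\mathbf R^N$ is the set of *parameter values*,
- $\Lambda$ is the finite set of *policies* $\lambda$, with $\lambda(i)\in A(i)$ for each $i$,
- $h(i,\rho,a,v)$ is the *one transition value function*, where $v$ is any real function on $S\times\mathscr P$,
- $[H_\lambda v](i,\rho)=h(i,\rho,\lambda(i),v)$ and $[Hv](i,\rho)=\max_{a\in A(i)}h(i,\rho,a,v)$.

Inequalities and maxima of functions are pointwise. A relation holds *at $\rho$* if it holds at $(i,\rho)$ for every $i\in S$.

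The assumptions are those of White and El-Deib, with their labels (their A3 concerns only the finite horizon):

**A1.** $h(i,\rho,a,v)=h^1(i,a)+h^2(i,a)\rho+\sum_{j\in S}h^3(i,a)_j\,v(j,\rho)$.

**A2.** $h^3(i,a)_j\ge 0$ for all $i$, $a$ and $j$.

**A4.** For some $\beta\in[0,1)$, $\sum_j h^3(i,a)_j\le\beta$ for all $i$ and $a$.

Thus $H_\lambda v=r_\lambda+Q_\lambda v$, where $r_\lambda$ is affine in $\rho$ and $Q_\lambda$ is a nonnegative matrix with row sums at most $\beta$. In particular, $H_\lambda$ is isotone and $(I-Q_\lambda)^{-1}=\sum_{k\ge0}Q_\lambda^k$. The *reward function* $f_\lambda=(I-Q_\lambda)^{-1}r_\lambda$ is affine in $\rho$ and satisfies $H_\lambda f_\lambda=f_\lambda$. For any $v$ we have $(I-Q_\lambda)(f_\lambda-v)=H_\lambda v-v$, and hence

$$f_\lambda-v=\sum_{k\ge0}Q_\lambda^k\,(H_\lambda v-v).\tag{1}$$

Call $\lambda$ *optimal at $\rho$* if $f_\lambda\ge f_\sigma$ at $\rho$ for all $\sigma\in\Lambda$. Call $\lambda$ *greedy for $v$ at $\rho$* if $H_\lambda v=Hv$ at $\rho$. A greedy policy always exists, since actions can be chosen state by state.

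White and El-Deib describe their improvement step in two ways: take all policies that are greedy at some $\rho$, or select one greedy policy at each $\rho$ and take those selected. To cover both, fix any rule that declares, for each $v$, one or more subsets of $\Lambda$ to be *eligible for $v$*. We require only that every such subset have two properties:

**(a)** for every $\rho\in\mathscr P$, some member is greedy for $v$ at $\rho$;

**(b)** every member is greedy for $v$ at some $\rho\in\mathscr P$.

The algorithm is as follows:

0. Choose a nonempty $\Lambda_0\subseteq\Lambda$ and put $n=0$.
1. Form the envelope $\bar f_n=\max_{\lambda\in\Lambda_n}f_\lambda$.
2. Let $\Lambda_n'$ consist of those $\lambda\in\Lambda_n$ with $f_\lambda(i,\rho)=\bar f_n(i,\rho)$ for at least one pair $(i,\rho)$.
3. Choose a set $\Lambda_{n+1}$ eligible for $\bar f_n$, taking $\Lambda_n'$ whenever it is eligible.
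4. Stop if $\Lambda_{n+1}=\Lambda_n'$. Otherwise increase $n$ by one and return to Step 1.

We write $\bar f_{n+1}$ for the envelope of $\Lambda_{n+1}$ even when the algorithm stops at iteration $n$.

**Proposition 1.** *Assume A1, A2 and A4. For any nonempty $\Lambda_0$ and any rule satisfying (a) and (b), the algorithm stops at some finite iteration $n$. The function $\bar f_n$ is then the unique fixed point $f$ of $H$, and*

$$f=\max_{\lambda\in\Lambda}f_\lambda,$$

*so $f$ is piecewise affine and convex in $\rho$. The final set $\Lambda_{n+1}$ contains an optimal policy for every $\rho\in\mathscr P$, and each of its members is optimal at some $\rho\in\mathscr P$. Under the rule that takes all greedy policies, it is exactly the set of policies that are optimal at some $\rho\in\mathscr P$.*

We first establish the chain of inequalities on which the proof rests.

**Lemma 1.** *If $\lambda\in\Lambda_{n+1}$ is greedy for $\bar f_n$ at $\rho$, then*

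$$\bar f_n\le H\bar f_n\le f_\lambda\le\bar f_{n+1}\quad\text{at }\rho.\tag{2}$$

**Proof.** Each $\sigma\in\Lambda_n$ satisfies $f_\sigma=H_\sigma f_\sigma\le H_\sigma\bar f_n\le H\bar f_n$, and maximizing over $\sigma$ gives the first inequality. Consequently, with $v=\bar f_n$, every term of the series (1) is nonnegative at $\rho$. Keeping only the term $k=0$ gives the second inequality. The third holds because $\lambda\in\Lambda_{n+1}$. ∎

**Proof of Proposition 1.** By (a), the chain (2) is available at every $\rho$.

*The algorithm stops.* Suppose it does not. The envelopes are nondecreasing by (2), and there are only finitely many of them, so $\bar f_{m+1}=\bar f_m$ for some $m$. For $n=m$, equality then holds throughout (2). By (b), every member of $\Lambda_{m+1}$ therefore attains $\bar f_{m+1}$ at some $\rho$, so $\Lambda_{m+1}'=\Lambda_{m+1}$. This set is eligible for $\bar f_m=\bar f_{m+1}$. Step 3 takes it again, and the algorithm stops at iteration $m+1$, a contradiction.

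*It stops at a fixed point.* If it stops at iteration $n$, then $\Lambda_{n+1}\subseteq\Lambda_n$, so $\bar f_{n+1}\le\bar f_n$. Again equality holds throughout (2), and $H\bar f_n=\bar f_n$.

*The fixed point is as described.* Let $w$ be any fixed point of $H$. For each $\lambda\in\Lambda$ we have $H_\lambda w-w\le0$. Hence (1) gives $f_\lambda\le w$, with equality at $\rho$ exactly when $\lambda$ is greedy for $w$ at $\rho$. It follows that $w=\max_{\lambda\in\Lambda}f_\lambda$, and that a policy is greedy for $w$ at $\rho$ exactly when it is optimal at $\rho$. The assertions about $\Lambda_{n+1}$ now follow from its being eligible for $\bar f_n=w$. ∎

We remark that the proof also covers the variant, mentioned by White and El-Deib, that omits Step 2 and stops when some subset of $\Lambda_n$ is eligible for $\bar f_n$. The first part of the proof shows that $\Lambda_{m+1}$ is eligible for $\bar f_{m+1}$, and the second part uses only the inclusion $\Lambda_{n+1}\subseteq\Lambda_n$.

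We also remark that their standing assumptions that $\mathscr P$ is convex and the rewards are bounded were not needed. The formula for $f$ defines a convex function of $\rho$ on all of $\mathbf R^N$. When the rewards are bounded on $\mathscr P$, so is $f$, which is then their fixed point in the space of bounded functions.

## 2. Examples

The first example shows why the proof allows one further iteration after the envelope has stopped rising. The second shows the effect of ties on the final set.

**Example 1.** Let $S=\{1,2\}$, $A(i)=\{0,1\}$, $\mathscr P=[1,2]$, and

$$h(i,\rho,a,v)=a\rho+\beta v(i,\rho).$$

Then $f_\lambda(i,\rho)=\lambda(i)\rho/(1-\beta)$. Write policies as pairs $(\lambda(1),\lambda(2))$, and take $\Lambda_0=\{(1,0),(0,1)\}$. The envelope $\bar f_0$ equals $\rho/(1-\beta)$ in both states, and Step 2 retains both policies. The only greedy policy is $(1,1)$, so every rule gives $\Lambda_1=\{(1,1)\}$. Thus $\Lambda_1\ne\Lambda_0'$ although $\bar f_1=\bar f_0$, and the algorithm stops at iteration 1.

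Lemma 3 of White and El-Deib asserts that a change of set forces a change of envelope, and so does not hold as stated. Their proposition is unaffected, as Section 1 shows.

**Example 2.** Let there be one state and two actions with identical data. Under the rule that takes all greedy policies, the final set contains both policies, although one would suffice. Under the rule that selects one greedy policy at each $\rho$, a singleton $\Lambda_0$ is final, although both policies are optimal. Hence the final set need not be of minimum size, and the last assertion of Proposition 1 cannot be extended to every rule.

## 3. A Bound on the Number of Iterations

Counting envelopes gives a very large bound on the number of iterations. Lemma 1 also lets us apply the action elimination argument developed for ordinary policy iteration by Ye (2011), Hansen, Miltersen and Zwick (2013), and Scherrer (2016). We follow Scherrer's form of it.

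Let $q=\sum_i(\#A(i)-1)$, and let $L$ be the least positive integer with $\beta^L<1-\beta$. Since $\beta\le e^{-(1-\beta)}$,

$$L\le 1+\frac1{1-\beta}\log\frac1{1-\beta}.$$

**Proposition 2.** *Under the hypotheses of Proposition 1, the algorithm stops at an iteration $n\le qL+2$.*

**Proof.** Put $m=qL+1$ and suppose that the algorithm has not stopped by the end of iteration $m$. Fix $\rho$. All relations below are at $\rho$, and $\|\cdot\|$ is the maximum norm over states. For each $n\le m$ choose $\lambda_n\in\Lambda_{n+1}$ greedy for $\bar f_n$, and put

$$d_n=\|f-f_{\lambda_n}\|,\qquad g_n=\|f-H_{\lambda_n}f\|.$$

Let $\sigma$ be greedy for $f$. For $n<m$, (2) gives $f_{\lambda_{n+1}}\ge H\bar f_{n+1}\ge H_\sigma f_{\lambda_n}$, so

$$0\le f-f_{\lambda_{n+1}}\le Q_\sigma(f-f_{\lambda_n}).$$

Thus $d_{n+1}\le\beta d_n$. With $v=f$, all terms of (1) are nonpositive, so $g_n\le d_n\le g_n/(1-\beta)$. Therefore

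$$g_{n+L}\le\frac{\beta^L}{1-\beta}\,g_n<g_n\quad\text{whenever }g_n>0\text{ and }n+L\le m.$$

Each $g_n$ is one of the nonnegative numbers $f(i,\rho)-h(i,\rho,a,f)$. At most $q$ of these are positive, because one vanishes in each state. The $q+1$ numbers $g_0,g_L,\dots,g_{qL}$ therefore cannot all be positive.

If $g_k=0$ with $k\le qL$, then $d_k=0$ and $f=f_{\lambda_k}\le\bar f_m\le\bar f_{m+1}\le f$. Since $m$ does not depend on $\rho$, we have $\bar f_{m+1}=\bar f_m$ everywhere. As in the first part of the proof of Proposition 1, the algorithm stops at iteration $m+1$. ∎

## 4. Conclusions

For finite, discounted dynamic programs satisfying A1, A2 and A4, the finite convergence theorem of White and El-Deib follows from the chain (2) and its case of equality. The same chain bounds the number of iterations independently of the parameter set, its dimension and the initial set of policies. This bears on their question of computational feasibility but does not settle it, since the sets $\Lambda_n$ may be large and we have not bounded the work in one iteration. Conditions on $\mathscr P$ under which these sets remain small would be a natural subject for further research.

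## References

ALEGRE, L. N., A. L. C. BAZZAN, D. M. ROIJERS, A. NOWÉ, AND B. C. DA SILVA. 2023. Sample-Efficient Multi-Objective Learning via Generalized Policy Improvement Prioritization. In *Proc. 22nd International Conference on Autonomous Agents and Multiagent Systems*. arXiv:2301.07784.

BARRETO, A., W. DABNEY, R. MUNOS, J. J. HUNT, T. SCHAUL, H. VAN HASSELT, AND D. SILVER. 2017. Successor Features for Transfer in Reinforcement Learning. In *Advances in Neural Information Processing Systems* **30**. arXiv:1606.05312.

BERTSEKAS, D. P. 1976. *Dynamic Programming and Stochastic Control.* Academic Press, New York.

CHANG, H. S. 2013. Policy Set Iteration for Markov Decision Processes. *Automatica* **49,** 3687–3689.

CHANG, H. S., R. L. GIVAN, AND E. K. P. CHONG. 2004. Parallel Rollout for Online Solution of Partially Observable Markov Decision Processes. *Discrete Event Dyn. Syst.* **14,** 309–341.

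HANSEN, T. D., P. B. MILTERSEN, AND U. ZWICK. 2013. Strategy Iteration Is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor. *J. ACM* **60,** Article 1.

HOWARD, R. 1960. *Dynamic Programming and Markov Processes.* MIT Press, Cambridge, Mass.

PUTERMAN, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

PUTERMAN, M. L., AND S. L. BRUMELLE. 1979. On the Convergence of Policy Iteration in Stationary Dynamic Programming. *Math. Opns. Res.* **4,** 60–69.

REGAN, K., AND C. BOUTILIER. 2010. Robust Policy Computation in Reward-Uncertain MDPs Using Nondominated Policies. In *Proc. 24th AAAI Conference on Artificial Intelligence*.

SCHERRER, B. 2016. Improved and Generalized Upper Bounds on the Complexity of Policy Iteration. *Math. Opns. Res.* **41,** 758–774.

SONDIK, E. J. 1978. The Optimal Control of Partially Observable Markov Processes Over the Infinite Horizon: Discounted Costs. *Opns. Res.* **26,** 282–304.

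WHITE, C. C., AND H. K. EL-DEIB. 1986. Parameter Imprecision in Finite State, Finite Action Dynamic Programs. *Opns. Res.* **34,** 120–129.

WHITE, C. C., AND K. W. KIM. 1980. Solution Procedures for Vector Criterion Markov Decision Processes. *Large Scale Syst.* **1,** 129–140.

YE, Y. 2011. The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Math. Opns. Res.* **36,** 593–603.
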